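# On the communication needed for feasibility, stability and performance in distributed model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When distributed model predictive control (DMPC) is based on dual decomposition, every iteration costs communication. The stopping condition of Giselsson and Rantzer gives stability and a prescribed performance after finitely many iterations. However, it gives no bound on their number, it tests sums over the whole network, and it applies on an implicitly defined set of initial states. We present a controller without terminal cost or terminal constraints for which all three limitations are removed. From every initial state in a fixed, arbitrarily slight contraction of the maximal feasible set, the closed loop satisfies all constraints exactly, is exponentially stable, and has at most $1/(1-\epsilon)$ times the optimal infinite horizon cost. The controller uses a horizon $O(\log(1/\epsilon))$ and $O(\epsilon^{-1/2}\log(1/\epsilon))$ rounds of neighbor communication per sampling instant. For uniformly stabilizable networks of polynomial growth, neither number depends on the number of subsystems. We also prove that every controller needs $\Omega(\epsilon^{-1/2})$ rounds in the worst case, and that neither the contraction nor the growth assumption can simply be omitted.

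**Index terms.** Distributed model predictive control, communication complexity, recursive feasibility, performance guarantee.

## I. Introduction

Guarantees for DMPC with a truncated dual algorithm are of two kinds. In the first, the algorithm runs until an online test is passed. Giselsson and Rantzer [1] combine adaptive constraint tightening with relaxed dynamic programming [2]. Their main theorem states that, for a long enough horizon, the test is passed after finitely many iterations and the value function decreases. Stability and performance follow on the set where the closed loop stays feasible. Neither this set nor the number of iterations is quantified, and each test sums over all subsystems. In [3], recursive feasibility is obtained by treating a prescribed optimization tolerance as a disturbance. In the second kind, the number of iterations is computed beforehand. This is done with tightened constraints in [4]–[6]. In [7], a fixed number of regularized dual iterations with a coordinator gives local input-to-state stability, although coupling constraints may be violated.

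These results do not show that the communication stays bounded as the network grows. Each constraint must hold at its own node, whereas the usual convergence estimates involve a norm of the whole dual vector, which grows with the number of active constraints. The horizon poses a similar problem. With exact optimization and no terminal constraints, any compact subset of the interior of the maximal feasible set can be covered by a long enough horizon [8]; see [9] for a recent variant with a weighted tail. These arguments use sublevel sets of the total cost, and the required level also grows with the network.

Much more is known without inequality constraints. Shin et al. [10] show that a communication range $O(\log(1/\epsilon))$, independent of the network size, gives an $\epsilon$-optimal linear quadratic regulator; see also [11]. They leave the constrained case open [10, Remark 3.11]. Decay of sensitivity with constraints is shown in [12], but requires the active constraints to be uniformly linearly independent. In [13], locality is imposed on the MPC problem, and cases are identified in which it costs no performance. For static max-min linear programs, Floréen et al. [14] prove that local approximation schemes exist on graphs of bounded growth but not on general graphs.

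The main contribution of this paper is a stopping condition that each node evaluates alone, by counting iterations. It gives the stability and performance guarantees of [1] for any performance level below one, together with recursive feasibility on an explicit and nearly maximal set. The horizon and the iteration count are independent of the network size, and no assumption is made on the active constraints. The second contribution is a lower bound that matches the iteration count up to a factor $\log(1/\epsilon)$. Hard constraints thus raise the necessary range from $\log(1/\epsilon)$ to essentially $\epsilon^{-1/2}$.

Several of our tools are known. Constraint tightening is used as in [1], [4], and smooth penalties in MPC appear in [15]. Regularizing the dual and accelerating, which gives the order $\epsilon^{-1/2}\log(1/\epsilon)$ for one fixed problem with a smooth dual, is standard; see [7], [16]. The exponential weights in Lemma 2 follow Combes and Thomas [17]. The new steps are a bound on each individual multiplier that does not depend on the network size, and the use of this bound in place of a sublevel set to prove recursive feasibility.

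Section II states the problem. Section III presents the stopping condition and the closed loop guarantees. The lower bounds are proven in Section IV, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem setup and preliminaries

Let $M$ subsystems be placed at the nodes of a connected undirected graph with distance $d(i,j)$. The dynamics $x_{t+1}=Ax_t+Bu_t$ have the form

$$
x^i_{t+1}=\sum_{j:\,d(i,j)\le1}\big(A_{ij}x^j_t+B_{ij}u^j_t\big),\qquad x_0=\bar x. \tag{1}
$$

A trajectory is *admissible* if $(x^i_t,u^i_t)\in\mathcal Y_i:=\mathcal X_i\times\mathcal U_i$ for all $i$ and $t$. The sets $\mathcal Y_i$ are compact and convex and contain the origin in their interiors. The stage cost is a sum of positive definite quadratic forms in the local states and inputs. After a change of coordinates in each node, it is

$$
\ell(x,u)=\tfrac12\big(\|x\|^2+\|u\|^2\big).
$$

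The maximal feasible set $\mathbb X_\infty$ is the convex set of initial states that have an infinite admissible trajectory. The infimum of $\sum_t\ell(x_t,u_t)$ over these trajectories is $V_\infty(\bar x)$. The closed loop cost of a control law $\nu$ is $V_{\infty,\nu}(\bar x)$.

For a horizon $N\le\infty$, let $\mathbf y=(y_\tau)_{0\le\tau<N}$, where $y_\tau=(z_\tau,v_\tau)$ holds the predicted state and input. The dynamics read $\mathbf A\mathbf y=\mathbf bx$, with $\mathbf bx=(x,0,0,\dots)$ and

$$
\begin{aligned}
&(\mathbf A\mathbf y)_0=z_0,\qquad(\mathbf A\mathbf y)_{\tau+1}=z_{\tau+1}-Az_\tau-Bv_\tau,\\
&(\mathbf A^T\boldsymbol\lambda)_\tau=(\lambda_\tau-A^T\lambda_{\tau+1},\,-B^T\lambda_{\tau+1}).
\end{aligned}\tag{2}
$$

Here $\lambda_N=0$ if $N$ is finite.

Let $\delta,\eta\in(0,1/2]$, and let $\Pi_i$ be the Euclidean projection onto the tightened set $(1-\delta)\mathcal Y_i$. We penalize the distance to this set through

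$$
f_i(y)=\tfrac12\|y\|^2+\frac{1-\eta}{2\eta}\|y-\Pi_iy\|^2. \tag{3}
$$

Let $f(\mathbf y)$ be the sum of these terms over all nodes and prediction times. The controller is based on the problem

$$
W_N(x)=\min\{f(\mathbf y)\mid\mathbf A\mathbf y=\mathbf bx\}. \tag{4}
$$

Each $f_i$ is 1-strongly convex with a $1/\eta$-Lipschitz gradient. The inverse of this gradient, which is the gradient of the conjugate $f_i^*$, is

$$
T_i(q)=\Pi_iq+\eta(q-\Pi_iq), \tag{5}
$$

as follows from $\Pi_iT_i(q)=\Pi_iq$. Hence $T_i(0)=0$ and

$$
\langle T_i(q)-T_i(q'),q-q'\rangle\ge\max\big\{\eta\|q-q'\|^2,\ \|T_i(q)-T_i(q')\|^2\big\}. \tag{6}
$$

In particular, $T_i$ is nonexpansive. We write $T$ for the blockwise application of the maps $T_i$. The dual function of (4) and its gradient in $\boldsymbol\lambda$ are

$$
G_N(x,\boldsymbol\lambda)=\langle\lambda_0,x\rangle-f^*(\mathbf A^T\boldsymbol\lambda),\qquad
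\nabla G_N=\mathbf bx-\mathbf AT(\mathbf A^T\boldsymbol\lambda). \tag{7}
$$

### A. Notation

A *site* is a pair $s=(i,\tau)$ of a node and a prediction time. The block of $\mathbf y$ at $s$ is $y_s$, while $y_\tau$ collects all blocks at time $\tau$. The distance between sites is

$$
d\big((i,\tau),(j,\tau')\big)=\max\{d(i,j),|\tau-\tau'|\}.
$$

Infinite sequences are square summable unless otherwise stated. The Euclidean norm, the $\ell^2$ norm and their induced norms are written $\|\cdot\|$, and $\mathbb B$ is the Euclidean unit ball. By $\|\cdot\|_\infty$ we mean the largest Euclidean norm of a node block or site block. A statement containing $\|\cdot\|_\diamond$ holds both with $\|\cdot\|$ throughout and with $\|\cdot\|_\infty$ throughout. In one *round*, each node may send a message to each neighbor.

### B. Definitions and assumptions

**Assumption 1.** The numbers $r,\bar r,a,p,\kappa>0$ and $D\ge0$ satisfy the following.

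1. $r\mathbb B\subseteq\mathcal Y_i\subseteq\bar r\mathbb B$ for all $i$.
2. $1+\|[A\ B]\|\le a$.
3. The pair $(A,B)$ is stabilizable, and the stabilizing solution $P$ of the Riccati equation with unit weights satisfies $\|P\|\le p$.
4. For all $k\ge0$, at most $\kappa(1+k)^D$ nodes lie within distance $k$ of any node.

A constant is *structural* if it depends only on these six numbers. The letters $C$ and $c$ denote positive structural constants that may change between occurrences. They do not depend on $M$, $N$, $\delta$ or $\eta$.

Every system considered in [1] satisfies Assumption 1, since one may take $D=0$ and $\kappa=M$. The assumption is a restriction only for a family of networks that must share the same constants. Item 4 holds uniformly for chains with $D=1$ and for planar grids with $D=2$.

The block $\mathbf A_{ss'}$ vanishes when $d(s,s')>1$. Each block row and block column therefore has at most $\Delta=3\cdot2^D\kappa$ nonzero blocks. Likewise, $[A\ B]$ and its transpose have structurally bounded gain in $\|\cdot\|_\infty$. At most $2\kappa(1+k)^{D+1}$ sites lie within distance $k$ of a site. Summation by parts gives

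$$
S(\gamma):=\sup_s\sum_{s'}e^{-\gamma d(s,s')}\le C\gamma^{-(D+1)},\qquad0<\gamma\le1. \tag{8}
$$

With $g=2p^{3/2}$, we have for every horizon

$$
\|\boldsymbol\lambda\|/g\le\|\mathbf A^T\boldsymbol\lambda\|\le a\|\boldsymbol\lambda\|. \tag{9}
$$

The upper bound follows from (2). For the lower bound, let $F$ be the optimal unconstrained gain, so that $P=I+F^TF+(A+BF)^TP(A+BF)$. Then $p\ge1$, and $A+BF$ contracts the norm $\|z\|_P=(z^TPz)^{1/2}$ by the factor $1-1/(2p)$. The solution of $\mathbf A\mathbf y=\boldsymbol\lambda$ with $v_\tau=Fz_\tau$ satisfies

$$
\|y_\tau\|\le\|z_\tau\|_P\le\sqrt p\sum_{j\le\tau}\Big(1-\frac1{2p}\Big)^{\tau-j}\|\lambda_j\|.
$$

Young's inequality gives $\|\mathbf y\|\le g\|\boldsymbol\lambda\|$, and $\|\boldsymbol\lambda\|^2=\langle\mathbf A^T\boldsymbol\lambda,\mathbf y\rangle$ then gives (9).

By (6) and (9), the function $G_N(x,\cdot)$ is $\eta/g^2$-strongly concave with an $a^2$-Lipschitz gradient. Its maximizer is thus the unique solution of

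$$
\mathbf q=\mathbf A^T\boldsymbol\lambda,\qquad\mathbf y=T(\mathbf q),\qquad\mathbf A\mathbf y=\mathbf bx. \tag{10}
$$

The corresponding $\mathbf y$ solves (4), and there is no duality gap. For $N=\infty$ we denote the solution by $\boldsymbol\lambda^*(x),\mathbf q^*(x),\mathbf y^*(x)$ and write $W=W_\infty$. A time shift of this solution solves (10) for the state $z_1^*(x)$, so

$$
q^*_\tau(z_1^*(x))=q^*_{\tau+1}(x). \tag{11}
$$

## III. Stopping condition

We fix a margin $\sigma\in(0,1/2]$ and a tolerance $\epsilon\in(0,1/2]$. The goal is an admissible and stable closed loop with $(1-\epsilon)V_{\infty,\nu}(\bar x)\le V_\infty(\bar x)$ for every $\bar x\in(1-\sigma)\mathbb X_\infty$.

### A. Main ideas

By (5), the block $y_s^*$ lies within $\eta\|q_s^*\|$ of the tightened set. The original constraints therefore hold as soon as $\eta\|\mathbf q^*\|_\infty\le\delta r$. The margin $\sigma$ will give a bound on $\|\mathbf q^*\|_\infty$ that is independent of $M$, so $\eta$ can be taken proportional to $\delta$. The next lemma, a counterpart of [1, Lemma 1], allows $\delta$ to be proportional to $\epsilon$.

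**Lemma 1.** For every $x$, we have $W(x)\le V_\infty(x)+\delta\langle\lambda_0^*(x),x\rangle$.

*Proof.* An admissible trajectory from $x$, multiplied by $1-\delta$, starts at $(1-\delta)x$ and incurs no penalty. By (7) and weak duality,

$$
W(x)-\delta\langle\lambda^*_0(x),x\rangle=G_\infty\big((1-\delta)x,\boldsymbol\lambda^*(x)\big)\le W((1-\delta)x)\le V_\infty(x).\qquad\Box
$$

The dual problem then has a condition number of order $1/\epsilon$, which leads to the order $\epsilon^{-1/2}$ for an accelerated method.

The closed loop need not stay in $(1-\sigma)\mathbb X_\infty$. We show instead that its multipliers stay close to the shifted multipliers (11) of the initial state. They therefore remain bounded, and this gives recursive feasibility.

### B. The stopping condition

**Algorithm 1.**

*Input:* the current state $x$. Set $\theta=\sqrt\eta/(ag)$ and $\boldsymbol\lambda^{(0)}=\boldsymbol\lambda^{(-1)}=0$.

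*For* $k=0,\dots,K-1$, with a finite horizon $N$, compute

$$
\begin{aligned}
\bar{\boldsymbol\lambda}&=\boldsymbol\lambda^{(k)}+\frac{1-\theta}{1+\theta}\big(\boldsymbol\lambda^{(k)}-\boldsymbol\lambda^{(k-1)}\big),\\
\boldsymbol\lambda^{(k+1)}&=\bar{\boldsymbol\lambda}+a^{-2}\big(\mathbf bx-\mathbf AT(\mathbf A^T\bar{\boldsymbol\lambda})\big).
\end{aligned}\tag{12}
$$

*Output:* $\nu(x)=v_0^{(K)}$, where $\mathbf y^{(k)}:=T(\mathbf A^T\boldsymbol\lambda^{(k)})$.

Each product with $\mathbf A$ or $\mathbf A^T$ takes one round, in which a node sends its $N$ blocks. The algorithm thus uses $2K+1$ rounds and defines a static control law on the whole state space. Online, a node needs only its own constraint set, its block row and block column of $[A\ B]$, and the scalar parameters.

The choice of $N$ and $K$ rests on three lemmas, proven in Appendices A–C. The first shows that perturbations decay in space and time.

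**Lemma 2.** Let $N\le\infty$, $\beta\in(0,1]$, $c_0=1/(16a\Delta g)$ and $\gamma=c_0\sqrt\beta$. Suppose that $\mathbf q=\mathbf A^T\boldsymbol\lambda$, $\mathbf w=\mathbf A\mathbf y$ and

$$
\langle q_s,y_s\rangle\ge\max\{\beta\|q_s\|^2,\|y_s\|^2\}\quad\text{for all }s. \tag{13}
$$

Then $\|\boldsymbol\lambda\|\le g^2\|\mathbf w\|/\beta$, and for every site $s$,

$$
\|\lambda_s\|+\|q_s\|+\|y_s\|\le\frac C\beta\Big(\sum_{s'}e^{-2\gamma d(s,s')}\|w_{s'}\|^2\Big)^{1/2}. \tag{14}
$$

If $\mathbf w$ vanishes except at time $\tau'$, then

$$
\|\lambda_\tau\|_\diamond+\|q_\tau\|_\diamond+\|y_\tau\|_\diamond\le C\beta^{-C}e^{-\gamma|\tau-\tau'|/2}\|w_{\tau'}\|_\diamond. \tag{15}
$$

By (6), Lemma 2 applies with $\beta=\eta$ to the difference of two solutions of (10). The second lemma is the central estimate.

**Lemma 3.** There is a structural constant $C_\Lambda\ge\bar r$ with the following property. Let $\Lambda=C_\Lambda\sigma^{-(D+2)}$, and suppose that $\delta\le\sigma/2$ and $\eta\Lambda\le\bar r/2$. Then $\|\mathbf q^*(x)\|_\infty\le\Lambda$ for every $x\in(1-\sigma)\mathbb X_\infty$.

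**Definition 1.** With $\Lambda$ from Lemma 3, let

$$
\mathbb X_\Lambda=\{x\mid\|\mathbf q^*(x)\|_\infty\le2\Lambda\},\qquad\beta_\sigma=\frac r{4\Lambda},\qquad\varrho=\frac{c_0}2\sqrt{\beta_\sigma}.
$$

**Lemma 4.** There is a number $\Gamma=C\beta_\sigma^{-C}\ge1$ such that every $x\in\mathbb X_\Lambda$ satisfies

$$
\|\boldsymbol\lambda^*(x)\|\le\frac{g^2}{\beta_\sigma}\|x\|,\qquad\|\lambda^*_\tau(x)\|_\diamond+\|y^*_\tau(x)\|_\diamond\le\Gamma e^{-\varrho\tau}\|x\|_\diamond. \tag{16}
$$

If $N\ge2$, it also satisfies

$$
\|\nu(x)-v_0^*(x)\|_\diamond\le\zeta\|x\|_\diamond,\qquad\zeta:=C\eta^{-C}\big(\Gamma e^{-\varrho N}+e^{-c\sqrt\eta K}\big). \tag{17}
$$

The main theorem follows. Its proof is in Appendix D.

**Theorem 1.** Under Assumption 1, there is a structural constant $C_1$ with the following property. Let $\sigma,\epsilon\in(0,1/2]$, and run Algorithm 1 with

$$
\delta=\frac{\beta_\sigma\epsilon}{4g^2},\qquad\eta=\beta_\sigma\delta, \tag{18}
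$$

$$
N\ge C_1\sigma^{-(D+2)/2}\ln\frac1{\sigma\epsilon},\qquad K\ge C_1\sigma^{-(D+2)}\epsilon^{-1/2}\ln\frac1{\sigma\epsilon}. \tag{19}
$$

Then, for every $\bar x\in(1-\sigma)\mathbb X_\infty$, the closed loop $x_{t+1}=Ax_t+B\nu(x_t)$ is admissible and stays in $\mathbb X_\Lambda$. For all $t\ge0$, it satisfies

$$
W(x_t)\ge W(x_{t+1})+(1-\epsilon/2)\,\ell(x_t,\nu(x_t)) \tag{20}
$$

and

$$
\|x_t\|_\diamond\le2\Gamma\,2^{-\lfloor t/t_\sigma\rfloor}\|\bar x\|_\diamond,\qquad t_\sigma:=\lceil\varrho^{-1}\ln(4\Gamma)\rceil. \tag{21}
$$

The constants in (21) depend only on $\sigma$ and the structural constants. Since (21) holds for $\|\cdot\|_\infty$, the settling time of each subsystem is also bounded independently of $M$.

### C. Feasibility, stability and performance

**Theorem 2.** With the parameters of Theorem 1, the origin is exponentially stable, its region of attraction under the constraints contains $(1-\sigma)\mathbb X_\infty$, and

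$$
(1-\epsilon)V_{\infty,\nu}(\bar x)\le V_\infty(\bar x)\quad\text{for all }\bar x\in(1-\sigma)\mathbb X_\infty. \tag{22}
$$

Every compact subset of $\operatorname{int}\mathbb X_\infty$ is covered by some $\sigma>0$.

*Proof.* Apply (15) with $N=\infty$ and $\beta=1$ to $\boldsymbol\lambda=(\mathbf A\mathbf A^T)^{-1}\mathbf bx$ and $\mathbf y=\mathbf A^T\boldsymbol\lambda$. This gives a trajectory from $x$ with $\|\mathbf y\|_\infty\le C\|x\|_\infty$. The convex set $\mathbb X_\infty$ therefore contains a neighborhood of the origin, which proves the last claim. Stability and attraction now follow from Theorem 1.

Summing (20) gives $(1-\epsilon/2)V_{\infty,\nu}(\bar x)\le W(\bar x)$. By Lemma 1, (16), (18) and $\|\bar x\|^2\le2V_\infty(\bar x)$,

$$
W(\bar x)\le V_\infty(\bar x)+\frac\epsilon4\|\bar x\|^2\le(1+\epsilon/2)V_\infty(\bar x).
$$

Since $(1-\epsilon)(1+\epsilon/2)\le1-\epsilon/2$, we obtain (22). $\Box$

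**Remark 1.** Inequalities (20) and (22) correspond to Theorems 1 and 2 of [1]. Finite termination is replaced by the count (19), and the implicit recursively feasible set is replaced by $(1-\sigma)\mathbb X_\infty$. No controller is feasible outside $\mathbb X_\infty$. The horizon requires only the bounds in Assumption 1, whereas in [1] it is verified by a mixed integer program. The two controllers are different, and our constants have not been optimized. On a small system, the method of [1] may well use a shorter horizon and stop earlier.

## IV. Lower bounds on the communication

We say that a controller has *range* $k$ if each $u_0^i$ is a function of the initial states within distance $k$ of node $i$. Any deterministic controller that uses at most $k$ rounds per sampling instant has range $k$. This holds whatever its message size, memory, computing power and knowledge of the model. In this section, subscripts denote nodes or edges, and a plus sign denotes the next time step.

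### A. Performance

Consider a chain of $M$ nodes with states $(\phi_i,\psi_i,\chi_i)$, scalar inputs $u_i$, and

$$
\begin{gathered}
\phi_i^+=0,\qquad\psi_i^+=u_i-\phi_i,\qquad\chi_i^+=(Hu)_i:=u_i+u_{i+1},\\
|\phi_i|,|\psi_i|\le10,\qquad|\chi_i|,|u_i|\le1,
\end{gathered}\tag{23}
$$

where $u_{M+1}=0$. The zero input is always admissible, so $\mathbb X_\infty$ is the whole state constraint set. Since $A^2=0$ and $\|A\|=1$, we have $\|P\|\le2$. Assumption 1 thus holds with $D=1$ and constants independent of $M$.

**Theorem 3.** Let $\sigma,\epsilon\in(0,1/2]$. Suppose that a controller of range $k$ for (23) gives an admissible closed loop satisfying (22) from every state in $(1-\sigma)\mathbb X_\infty$. Then

$$
k+1\ge\min\Big\{\frac M2,\ \frac1{80\sqrt\epsilon}\Big\}.
$$

*Proof.* Let $m=2k+2$. We may assume that $M\ge m+1$, since the claim holds otherwise. From an initial state $(\phi,0,0)$, a trajectory with first input $u$ costs at least

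$$
J(u)=\tfrac12\big(\|\phi\|^2+\|u\|^2+\|u-\phi\|^2+\|Hu\|^2\big),
$$

with equality if all later inputs are zero. For $h\in\{0,1/(2m)\}$, define

$$
u_i^h=\tfrac12+(-1)^ih\quad(1\le i\le m),\qquad\mu_i^h=1-2h(-1)^i\,i\quad(1\le i\le m-1),
$$

with all other entries zero. Then $\mu^h\ge0$ and $0\le Hu^h\le1$ componentwise, and $(Hu^h)_i=1$ for $i\le m-1$. Choose the initial state

$$
\phi^h=2u^h+H^T(Hu^h+\mu^h).
$$

Its nonzero entries are

$$
\phi_1^h=3,\qquad\phi_i^h=5\ \ (2\le i\le m-1),\qquad\phi_m^h=\tfrac72+h+2hm,\qquad\phi_{m+1}^h=\tfrac12+h.
$$

All of them lie in $[0,5]$. Hence both initial states belong to $\frac12\mathbb X_\infty$, and $u^h$ followed by zero inputs is admissible.

For $\phi=\phi^h$ we have $\nabla J(u^h)=-H^T\mu^h$ and $\nabla^2J\succeq2I$. Every admissible first input satisfies $Hu\le1$, and therefore

$$
J(u)\ge J(u^h)+\langle\mu^h,Hu^h-Hu\rangle+\|u-u^h\|^2\ge J(u^h)+\|u-u^h\|^2.
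$$

It follows that $V_\infty=J(u^h)\le J(0)=\|\phi^h\|^2\le25m$.

The two initial states agree at nodes $1,\dots,m-1$. The nodes $1,\dots,m/2$ therefore apply the same first inputs in both cases. At each of these nodes, the two optimal inputs differ by $1/(2m)$. For one of the two states, the triangle inequality gives

$$
\|u-u^h\|^2\ge\frac14\cdot\frac m2\cdot\frac1{4m^2}=\frac1{32m}.
$$

Now (22) implies $(1-\epsilon)/(32m)\le25m\epsilon$. Hence $m\ge1/(40\sqrt\epsilon)$. $\Box$

For fixed $\sigma$, the number of rounds in Theorem 1 is therefore optimal up to the factor $\log(1/\epsilon)$, among bounds that hold for all network sizes.

### B. Feasibility

Given a graph, orient its edges and let the tail of each edge $e$ choose a flow $u_e$. With $(\operatorname{div}u)_i$ denoting the net flow out of node $i$, consider

$$
\phi_i^+=0,\qquad\chi_i^+=\phi_i-(\operatorname{div}u)_i,\qquad|\phi_i|,|u_e|\le2,\qquad|\chi_i|\le\tfrac12. \tag{24}
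$$

Items 1–3 of Assumption 1 hold with constants that depend only on the maximal degree. The use of large girth below is a standard device for local algorithms; compare [14].

**Proposition 1.** Let $\sigma\in(0,1/2]$. Suppose that a controller of range $k$ for (24) gives an admissible closed loop from every state in $(1-\sigma)\mathbb X_\infty$.

1. If the graph is a chain, then $2k+7>\min\{M,1/\sigma\}$.
2. If the graph is 3-regular, then $2k+9$ exceeds its girth.

*Proof.* Fix $\bar\phi\in(1/2,1]$. For each node $i$, consider the state with $\chi=0$, with $\phi=\bar\phi$ within distance $k+1$ of $i$, and with $\phi=0$ elsewhere.

These states cannot all lie in $(1-\sigma)\mathbb X_\infty$. Suppose that they do, and let $u_e$ be the flow that the tail of $e$ chooses when it sees $(\bar\phi,0)$ at every node within distance $k$. In the state associated with $i$, all edges at $i$ carry these flows. Hence $\bar\phi-(\operatorname{div}u)_i\le1/2$ for every $i$. This is impossible, because the divergences sum to zero.

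On the other hand, such a state lies in $(1-\sigma)\mathbb X_\infty$ if some flow with $|u_e|\le1$ gives $|\chi_j^+|\le(1-\sigma)/2$ for all $j$. We construct such a flow whenever the claimed inequality fails.

For the chain, take $\bar\phi=(1+\sigma)/2$. Each of the at most $2k+3$ loaded nodes sends away the amount $\sigma$, which is at most 1 in total. At least four nodes are unloaded, and we share the total equally among four of them.

For the 3-regular graph, take $\bar\phi=1$. If the girth is at least $2k+9$, the breadth-first tree from $i$ is complete to depth $k+4$. Let each node of smaller depth split its inflow plus its own load equally among its children. All flows are then at most 1. The nodes at depths $k+2$ and $k+3$ are unloaded, so each node at depth $k+4$ receives at most $1/4$. $\Box$

By the first part, no range independent of $M$ gives feasibility on all of $\mathbb X_\infty$. There are arbitrarily large connected 3-regular graphs with girth at least $\log_2M-1$ [19]. By the second part, feasibility alone can therefore require $\Omega(\log M)$ rounds if the growth assumption is replaced by a degree bound.

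## V. Conclusions

We have shown that a fixed number of neighbor exchanges gives exact constraint satisfaction, exponential stability and any prescribed performance below the optimum, on almost all of the maximal feasible set. For uniformly stabilizable networks of polynomial growth, this number is independent of the network size, and its dependence on the performance tolerance is optimal up to one logarithm. It remains open whether this logarithm is needed. The dependence on the margin is also unresolved: it lies between $\sigma^{-1}$ and $\sigma^{-(D+2)}\log(1/\sigma)$.

## Appendix

### A. Proof for Lemma 2

By (9) and (13),

$$
\beta\|\boldsymbol\lambda\|^2/g^2\le\beta\|\mathbf q\|^2\le\langle\mathbf q,\mathbf y\rangle=\langle\boldsymbol\lambda,\mathbf w\rangle,
$$

which gives the first claim.

Fix a site $s_0$ and let $\omega_s=e^{-\gamma d(s,s_0)}$. A hat denotes blockwise multiplication by $\omega$. Then

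$$
\hat{\mathbf q}=(\mathbf A+\mathbf E_1)^T\hat{\boldsymbol\lambda},\qquad\hat{\mathbf w}=(\mathbf A+\mathbf E_2)\hat{\mathbf y},
$$

where $(\mathbf E_1)_{ss'}=(\omega_{s'}/\omega_s-1)\mathbf A_{ss'}$ and $(\mathbf E_2)_{ss'}=(\omega_s/\omega_{s'}-1)\mathbf A_{ss'}$. Each block has norm at most $(e^\gamma-1)a\le2\gamma a$. The Schur test gives

$$
\|\mathbf E_1\|,\|\mathbf E_2\|\le2\gamma a\Delta=\frac{\sqrt\beta}{8g}.
$$

Together with (9), this implies $\|\hat{\boldsymbol\lambda}\|\le2g\|\hat{\mathbf q}\|$.

Let $J=\langle\hat{\mathbf q},\hat{\mathbf y}\rangle$. By (13), we have $J\ge\beta\|\hat{\mathbf q}\|^2$ and $J\ge\|\hat{\mathbf y}\|^2$. Hence $J\ge\sqrt\beta\|\hat{\mathbf q}\|\|\hat{\mathbf y}\|$ and $\|\hat{\mathbf y}\|\le\|\hat{\mathbf q}\|$. Moreover,

$$
J=\langle\hat{\boldsymbol\lambda},\hat{\mathbf w}\rangle+\langle\hat{\boldsymbol\lambda},(\mathbf E_1-\mathbf E_2)\hat{\mathbf y}\rangle
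\le2g\|\hat{\mathbf q}\|\|\hat{\mathbf w}\|+\tfrac12\sqrt\beta\|\hat{\mathbf q}\|\|\hat{\mathbf y}\|.
$$

The last term is at most $J/2$, so $\|\hat{\mathbf q}\|\le4g\|\hat{\mathbf w}\|/\beta$. Since $\omega_{s_0}=1$, this proves (14) at $s_0$.

For sites at times $\tau$ and $\tau'$, we have $e^{-2\gamma d(s,s')}\le e^{-\gamma|\tau-\tau'|}e^{-\gamma d(s,s')}$. Square (14), insert this bound, and take either the sum or the maximum over the sites at time $\tau$. In both cases we obtain (15) with the factor $C\beta^{-1}S(\gamma)^{1/2}$, which is at most $C\beta^{-C}$ by (8). $\Box$

### B. Proof for Lemma 3

Let $N=\infty$, and omit the star and the argument $x$. The proof has three steps.

*Step 1: a local bound for $\boldsymbol\lambda$ in terms of $\mathbf q$.* Fix $s$, and let $\mathbf w$ be a unit vector supported at $s$ with $\langle\boldsymbol\lambda,\mathbf w\rangle=\|\lambda_s\|$. Put $\mathbf y'=\mathbf A^T(\mathbf A\mathbf A^T)^{-1}\mathbf w$. Lemma 2 with $\beta=1$ gives $\|y'_{s'}\|\le Ce^{-c_0d(s,s')}$. Since $\langle\boldsymbol\lambda,\mathbf w\rangle=\langle\mathbf q,\mathbf y'\rangle$,

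$$
\|\lambda_s\|\le C\sum_{s'}e^{-c_0d(s,s')}\|q_{s'}\|. \tag{25}
$$

*Step 2: the claim holds if $\|\mathbf y\|_\infty\le2\bar r$.* Since $x\in(1-\sigma)\mathbb X_\infty$, there is a trajectory $\bar{\mathbf y}$ from $x$ with $\bar y_{(i,\tau)}\in(1-\sigma)\mathcal Y_i$. It need not be square summable. The difference $\mathbf h=\mathbf y-\bar{\mathbf y}$ satisfies $\|\mathbf h\|_\infty\le3\bar r$, and $\mathbf A\mathbf h=0$ row by row.

Fix a site $s_0$ and a number $0<\gamma\le c_0/2$. Let

$$
\omega_s=e^{-\gamma d(s,s_0)},\qquad Z=\sum_s\omega_s\|q_s\|<\infty.
$$

The sequence $\hat h_s=\omega_sh_s$ is square summable, and

$$
\|(\mathbf A\hat{\mathbf h})_s\|=\Big\|\sum_{s'}(\omega_{s'}-\omega_s)\mathbf A_{ss'}h_{s'}\Big\|\le6\gamma a\Delta\bar r\,\omega_s.
$$

By (25) and $\omega_s\le\omega_{s'}e^{c_0d(s,s')/2}$, we have $\sum_s\omega_s\|\lambda_s\|\le CS(c_0/2)Z$. Hence, for a structural constant $C_2$,

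$$
\sum_s\omega_s\langle q_s,h_s\rangle=\langle\boldsymbol\lambda,\mathbf A\hat{\mathbf h}\rangle\le C_2\gamma Z. \tag{26}
$$

We next bound each term from below. For $s=(i,\tau)$, write $\pi=\Pi_iq_s$ and $\mu=q_s-\pi$, so that $y_s=\pi+\eta\mu$. By convexity and $\delta\le\sigma/2$,

$$
\bar y_s+\tfrac{\sigma r}2\mathbb B\subseteq(1-\sigma/2)\mathcal Y_i\subseteq(1-\delta)\mathcal Y_i.
$$

The vector $\mu$ is an outer normal to the last set at $\pi$, so $\langle\mu,\pi-\bar y_s\rangle\ge\frac{\sigma r}2\|\mu\|$. Using $\|\pi\|\le\bar r$ and $\|\mu\|\ge\|q_s\|-\bar r$, we get

$$
\langle q_s,h_s\rangle=\langle\pi,h_s\rangle+\langle\mu,\pi-\bar y_s\rangle+\eta\|\mu\|^2\ge\frac{\sigma r}2\|q_s\|-4\bar r^2.
$$

Combining this with (26) gives $(\sigma r/2-C_2\gamma)Z\le4\bar r^2S(\gamma)$. Choose $\gamma=\sigma\min\{c_0/2,\ r/(4C_2)\}$. By (8),

$$
\|q_{s_0}\|\le Z\le\frac{16\bar r^2}{\sigma r}S(\gamma)\le C_\Lambda\sigma^{-(D+2)}
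$$

for a structural constant $C_\Lambda$, which we take to be at least $\bar r$. The site $s_0$ was arbitrary.

*Step 3: the condition in Step 2 always holds.* For $\vartheta\in[0,1]$, the state $\vartheta x$ lies in $(1-\sigma)\mathbb X_\infty$. Let $\varphi(\vartheta)=\|\mathbf y^*(\vartheta x)\|_\infty$. The first claim of Lemma 2, with $\beta=\eta$, shows that $\boldsymbol\lambda^*$ is Lipschitz in the state. Thus $\varphi$ is continuous, and $\varphi(0)=0$.

If $\varphi(\vartheta)\le2\bar r$, then Step 2 and (5) give $\varphi(\vartheta)\le\bar r+\eta\Lambda\le3\bar r/2$. Hence $\varphi$ takes no value in $(3\bar r/2,2\bar r]$. By continuity, $\varphi(1)\le3\bar r/2$, and Step 2 applies to $x$. $\Box$

### C. Proof for Lemma 4

Let $x\in\mathbb X_\Lambda$ and $s=(i,\tau)$. Then $\|\beta_\sigma q_s^*\|\le r/2\le(1-\delta)r$, so $T_i(\beta_\sigma q_s^*)=\beta_\sigma q_s^*$. Monotonicity of $T_i$ gives

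$$
\langle y_s^*-\beta_\sigma q_s^*,\,(1-\beta_\sigma)q_s^*\rangle\ge0.
$$

Since $\beta_\sigma\le1/4$, we obtain $\langle q_s^*,y_s^*\rangle\ge\beta_\sigma\|q_s^*\|^2$. By (6), we also have $\langle q_s^*,y_s^*\rangle\ge\|y_s^*\|^2$. Lemma 2 with $\beta=\beta_\sigma$ and $\mathbf w=\mathbf bx$ now gives (16).

To prove (17), let $\boldsymbol\lambda^\circ,\mathbf y^\circ$ solve (10) for the finite horizon $N$. We treat the horizon error and the iteration error separately.

*Horizon error.* Put $\tilde{\boldsymbol\lambda}=(\lambda_0^*,\dots,\lambda_{N-1}^*)$, $\tilde{\mathbf q}=\mathbf A^T\tilde{\boldsymbol\lambda}$ and $\tilde{\mathbf y}=T(\tilde{\mathbf q})$. By (2), $\tilde q_\tau=q_\tau^*$ for $\tau\le N-2$, and

$$
\tilde q_{N-1}-q_{N-1}^*=[A\ B]^T\lambda_N^*.
$$

Thus $\mathbf A(\tilde{\mathbf y}-\mathbf y^\circ)$ vanishes except at time $N-1$. There it equals $\tilde z_{N-1}-z^*_{N-1}$, whose $\diamond$-norm is at most $C\|\lambda_N^*\|_\diamond$. Apply (15) with $\beta=\eta$ to $\tilde{\boldsymbol\lambda}-\boldsymbol\lambda^\circ$ and $\tilde{\mathbf y}-\mathbf y^\circ$. Since $\tilde y_0=y_0^*$, (16) gives

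$$
\|y_0^*-y_0^\circ\|_\diamond\le C\eta^{-C}\Gamma e^{-\varrho N}\|x\|_\diamond. \tag{27}
$$

*Iteration error.* We use the following result [18, Theorem 10.42]. Let $\Phi$ be $\theta^2L$-strongly convex with an $L$-Lipschitz gradient and minimizer $\boldsymbol\lambda^\circ$. The accelerated gradient method with step $1/L$ and momentum $(1-\theta)/(1+\theta)$ satisfies

$$
\Phi(\boldsymbol\lambda^{(k)})-\Phi(\boldsymbol\lambda^\circ)\le(1-\theta)^k\Big(\Phi(\boldsymbol\lambda^{(0)})-\Phi(\boldsymbol\lambda^\circ)+\frac{\theta^2L}2\|\boldsymbol\lambda^{(0)}-\boldsymbol\lambda^\circ\|^2\Big).
$$

The iteration (12) is this method for $\Phi=-G_N(x,\cdot)$ and $L=a^2$. Strong convexity and smoothness give

$$
\|\boldsymbol\lambda^{(k)}-\boldsymbol\lambda^\circ\|^2\le2\theta^{-2}e^{-\theta k}\|\boldsymbol\lambda^\circ\|^2.
$$

By Lemma 2, $\|\boldsymbol\lambda^\circ\|\le g^2\|x\|/\eta$. Hence, for every state $x$, whether or not it lies in $\mathbb X_\Lambda$,

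$$
\|\mathbf y^{(k)}-\mathbf y^\circ\|\le C\eta^{-3/2}e^{-\theta k/2}\|x\|. \tag{28}
$$

Together with (27), this proves (17) in the Euclidean norm.

For the other norm, fix $s=(i,0)$. The blocks $y_s^{(k)}$ and $y_s^{(k+1)}$ are computed in at most $2k+3$ rounds. They are therefore unchanged if $x$ is set to zero at all nodes farther than $2k+3$ from $i$. The truncated state has Euclidean norm at most $C(1+k)^{D/2}\|x\|_\infty$. Applying (28) to it, at iterations $k$ and $k+1$, gives

$$
\|y_s^{(k+1)}-y_s^{(k)}\|\le C\eta^{-3/2}(1+k)^{D/2}e^{-\theta k/2}\|x\|_\infty.
$$

Since $y_s^{(k)}\to y_s^\circ$, summation over $k\ge K$ yields

$$
\|y_s^{(K)}-y_s^\circ\|\le C\eta^{-3/2}\theta^{-1-D/2}e^{-\theta K/4}\|x\|_\infty.
$$

With $\theta=\sqrt\eta/(ag)$ and (27), this proves (17) for $\|\cdot\|_\infty$. $\Box$

### D. Proof for Theorem 1

We have $g\ge2$ and $\beta_\sigma\le\sigma^2/4$. By (18),

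$$
\delta\le\sigma/2,\qquad\eta\le\min\{\delta,\epsilon,\beta_\sigma\},\qquad2\eta\Lambda=\delta r/2.
$$

Lemma 3 therefore applies, and $\|\mathbf q^*(\bar x)\|_\infty\le\Lambda$. We take $C_1\ge2$, so that $N\ge2$, and write $e(x)=\nu(x)-v_0^*(x)$.

*Step 1: accumulation of errors.* For any two states, (15) with $\beta=\eta$ gives

$$
\|q_\tau^*(x)-q_\tau^*(x')\|_\diamond\le C\eta^{-C}e^{-c_0\sqrt\eta\,\tau/2}\|x-x'\|_\diamond.
$$

Suppose that $t>t_0$ and $x_{t_0},\dots,x_{t-1}\in\mathbb X_\Lambda$. By (11),

$$
q_\tau^*(x_t)-q^*_{\tau+t-t_0}(x_{t_0})=\sum_{j=t_0}^{t-1}\Big(q^*_{\tau+t-j-1}(x_{j+1})-q^*_{\tau+t-j-1}\big(z_1^*(x_j)\big)\Big).
$$

Here $x_{j+1}-z_1^*(x_j)=Be(x_j)$. Using (17) and summing the geometric series, we obtain for every $\tau\ge0$

$$
\|q_\tau^*(x_t)-q^*_{\tau+t-t_0}(x_{t_0})\|_\diamond\le\xi\max_{t_0\le j<t}\|x_j\|_\diamond,\qquad\xi:=C\eta^{-C}\zeta. \tag{29}
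$$

*Step 2: choice of $C_1$.* Up to structural factors, $\eta$ equals $\epsilon\sigma^{2(D+2)}$ and $\varrho$ equals $\sigma^{(D+2)/2}$. Since $\sigma\epsilon\le1/4$, we have $\ln(1/\eta)\le C\ln(1/(\sigma\epsilon))$. By (19), both $\varrho N$ and $\sqrt\eta K$ are thus at least $cC_1\ln(1/\eta)$, with $c$ independent of $C_1$.

Also, $\Gamma\le C\eta^{-C}$ and $\eta\le1/2$. A large enough structural $C_1$ therefore makes $\zeta$ smaller than any prescribed structural power of $\eta$. We fix $C_1$ so that

$$
\xi\le\frac1{8\Gamma},\qquad\zeta\bar r\le\frac{\delta r}2,\qquad\frac{(1+pa^2)\zeta^2}\eta\le\frac\epsilon2. \tag{30}
$$

*Step 3: the constraints hold on $\mathbb X_\Lambda$.* Let $x\in\mathbb X_\Lambda$. By (5),

$$
y^*_{(i,0)}(x)\in(1-\delta)\mathcal Y_i+2\eta\Lambda\mathbb B\subseteq(1-\delta/2)\mathcal Y_i.
$$

The state part of this block is $x^i$, so $\|x\|_\infty\le\bar r$. Then (17) and (30) give $\|e(x)\|_\infty\le\delta r/2$. Hence $(x^i,\nu^i(x))\in\mathcal Y_i$ for every $i$.

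*Step 4: the closed loop stays in $\mathbb X_\Lambda$.* This holds at $t=0$. Suppose that it holds up to time $t-1$. By Step 3, $\|x_j\|_\infty\le\bar r$ for $j<t$. Inequality (29) with $t_0=0$ gives

$$
\|\mathbf q^*(x_t)\|_\infty\le\Lambda+\xi\bar r\le2\Lambda.
$$

By induction, $x_t\in\mathbb X_\Lambda$ for all $t$. The closed loop is therefore admissible by Step 3.

*Step 5: decrease of $W$.* Let $x\in\mathbb X_\Lambda$. Define $\mathbf h$ by $h_0=(0,e(x))$, followed by the optimal unconstrained trajectory from $Be(x)$. Then $\mathbf A\mathbf h=0$ and

$$
\|\mathbf h\|^2=\|e(x)\|^2+\|Be(x)\|_P^2\le(1+pa^2)\zeta^2\|x\|^2.
$$

The trajectory $\mathbf y^*(x)+\mathbf h$ starts with $(x,\nu(x))$. The gradient $\nabla f(\mathbf y^*)=\mathbf A^T\boldsymbol\lambda^*$ is orthogonal to $\mathbf h$, and $\nabla f$ is $1/\eta$-Lipschitz. By (30),

$$
\ell(x,\nu(x))+W(Ax+B\nu(x))\le f(\mathbf y^*+\mathbf h)\le W(x)+\frac{\|\mathbf h\|^2}{2\eta}\le W(x)+\frac\epsilon4\|x\|^2.
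$$

Since $\|x\|^2\le2\ell(x,\nu(x))$, this proves (20).

*Step 6: exponential decay.* The map $T$ is blockwise nonexpansive, and $x_t$ is the state part of $y_0^*(x_t)$. Inequality (29) with $\tau=0$, together with (16) and (30), gives for $t>t_0$

$$
\|x_t\|_\diamond\le\Gamma e^{-\varrho(t-t_0)}\|x_{t_0}\|_\diamond+\frac1{8\Gamma}\max_{t_0\le j<t}\|x_j\|_\diamond.
$$

By induction, $\|x_t\|_\diamond\le2\Gamma\|x_{t_0}\|_\diamond$ for all $t\ge t_0$. Inserting this bound in the right-hand side at $t=t_0+t_\sigma$ gives $\|x_{t_0+t_\sigma}\|_\diamond\le\frac12\|x_{t_0}\|_\diamond$. These two estimates hold for every $t_0$, and together they give (21). $\Box$
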